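# On the Reliability Function of AVCs with Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the error probability can decay on an Arbitrarily Varying Channel (AVC) with transmit power $P$, an oblivious jammer of power $\Lambda<P$, Gaussian noise of variance $\sigma^2$, and no common randomness. Two standard models have the same capacity: deterministic codes under average error, and stochastic encoders under maximum error, where the jammer knows the message. We show that their reliability functions differ. For all $P>\Lambda$ and $\sigma\ge0$ we determine both exactly on an interval of rates ending at capacity. There both are capped by an explicit spoofing exponent $E_{\rm sym}$. Below the cap, the jammer's knowledge of the message costs exactly $E$ nats of rate at error exponent $E$.

If $P\le1.05\Lambda$, or if $P<2\Lambda$ and $P\le\sigma^2$, we determine the average-error function at *every* rate. In the same regimes we determine the maximum-error function at every rate above $E_{\rm sym}$, and to within $E_{\rm sym}^2$ at the remaining rates. If $\sigma=0$ and $P\le1.12\Lambda$, we obtain the maximum-error function in closed form at every rate.

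## I. Introduction

Alice is reporting to Bob from above Harry's territory. She has $nP$ Joules for $n$ uses of an AWGN channel with variance $\sigma^2$, and Harry has $n\Lambda<nP$ Joules with which to jam her. Her code is public and she shares no key with Bob, but Harry must choose his signal without hearing hers. She has been assured that a key would not help, and that it does not matter whether Harry knows what her report says. In each case the capacity is
$$C=\tfrac12\log\Big(1+\frac{P}{\Lambda+\sigma^2}\Big).$$
Alice, however, is mainly afraid of losing a report. At a rate $R<C$ she can achieve error probability $e^{-nE}$, and she wants the largest possible $E$, the *reliability function*.

For this question both assurances fail. Harry can babble like noise, which limits Alice to a sphere-packing exponent $E_{\rm sp}(R)$. He can also guess a spherical cap containing her codeword and imitate another codeword from that cap. This spoof succeeds with probability about $e^{-nE_{\rm sym}}$, even though he is the weaker party. Finally, if he knows the message, he can run Alice's encoder on it with his own coins and subtract a multiple of the result. At high rates, holding this last attack to probability $e^{-nE}$ forces Alice to fill $nE$ nats of the channel with private randomness.

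We show that these attacks account exactly for the reliability function near capacity, whenever $P>\Lambda$. When Harry is nearly as strong as Alice, we extend the analysis down to rate zero. Section III gives the precise ranges. We do not determine the low-rate behaviour outside them.

### A. Relationship with prior work

The capacity was found by Hughes and Narayan [1] with common randomness, and by Csiszár and Narayan [2] for deterministic codes under average error. Haddadpour, Jafari Siavoshani, Bakshi and Jaggi [3] found it for stochastic encoders under maximum error. Their model is our starting point.

Thomas and Hughes [4] gave exponential bounds for this channel that agree near capacity, using common randomness. See [5], [6] for discrete alphabets, [7] for short keys, and [8] for the dispersion of discrete AVCs. To the best of our knowledge, the reliability function was not known at any rate in $(0,C)$ in the models of [2] and [3], apart from the rates at which zero error is possible.

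Our ingredients relate to earlier ideas as follows.

- *The code.* We use the binned spherical code and minimum distance decoder of [3], with a variant of the concentration lemma of [2]. The sharp analysis is new.
- *Spoofing.* Symmetrization goes back to [9], [5]. To find its exact exponent, we combine an Elias-type restriction to a cap with positive definiteness, as used by Sidelnikov [10].
- *The price of a known message.* This converse is the main new step. It holds for arbitrary stochastic encoders. Harry simulates attacks that normally need a view of the codeword, such as the scale-and-babble attack of [11]. We bound his cost using change of measure [12] and information densities [13]. A comparable gap between random and known messages occurs for algebraic manipulation detection codes [14].
- *Low rates.* Here we need a Plotkin-type bound for probability measures rather than points. We derive one from spherical isoperimetry.

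| Model | Capacity | Reliability function |
|---|---|---|
| Common randomness | $C$ [1] | Known near capacity [4] |
| Deterministic, average error | $C$ [2] | $\min\{R,E_{\rm sym},E_{\rm sp}(R)\}$ |
| Stochastic, maximum error | $C$ [3] | $\min\{E_{\rm sym},E^*_{\rm sp}(R)\}$ |

*Table I. Results for $P>\Lambda$. The last two reliability functions hold in the ranges of Theorem 1.*

## II. Notation and Problem Statement

### A. Notation

Logarithms are natural, and $t_+=\max\{t,0\}$. All vectors in $\mathbb R^n$ are scaled by $1/\sqrt n$, so squared norm means power. We write $\mathcal N(v)$ for an independent Gaussian vector with i.i.d. centered coordinates of variance $v/n$.

### B. Problem Statement

Throughout, $P>\Lambda>0$ and $\sigma\ge0$. The channel is
$$Y=X+s+V,\qquad \|X\|^2\le P,\quad \|s\|^2\le\Lambda,\quad V=\mathcal N(\sigma^2).$$
A code of rate $R$ has $M=\lceil e^{nR}\rceil$ messages. To send message $i$, Alice draws $X$ from an arbitrary law $\mu_i$. The code is *deterministic* if each $\mu_i$ is a point mass. Bob uses a deterministic decoder $\phi$, and
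$$e(s,i)=\mathbb P[\phi(X+s+V)\ne i],\qquad X\sim\mu_i .$$

**Definition 1.** $E_{\max}(R)$ is the supremum of all $E$ such that, for all large $n$, some code of rate $R$ has $\sup_s\max_i e(s,i)\le e^{-nE}$. The function $E_{\rm avg}(R)$ is defined in the same way, with deterministic codes and the criterion $\sup_s\frac1M\sum_i e(s,i)$.

## III. Main Results

A *profile* is a pair $(\kappa,\rho)$ with $\kappa\ge1$ and $0\le\rho<1$. Put
$$N_\kappa=\kappa^2\Lambda+\kappa\sigma^2,\qquad r_\kappa=\sqrt{P/N_\kappa},\qquad \psi_\kappa=\frac{(\kappa-1)^2\Lambda}{2\sigma^2}+\frac{\kappa-1-\log\kappa}{2}.$$
If $\sigma=0$, only $\kappa=1$ is allowed, with $\psi_1=0$. A profile describes the event that $s+V$ has power $N_\kappa$ and correlation $-\rho$ with the codeword. The exponent of this event, and the rate it leaves to Alice, are
$$J=\psi_\kappa-\tfrac12\log(1-\rho^2),\qquad I=\tfrac12\log\Big(1+\frac{(r_\kappa-\rho)_+^2}{1-\rho^2}\Big).$$
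Both are continuous, and $J$ has compact sublevel sets. Minimizing over profiles, with $\min\emptyset=\infty$, define
$$E_{\rm sp}(R)=\min\{J: I\le R\},\qquad E_{\rm r}(R)=\min\max\{J,\;J+I-R\},$$
$$E^*_{\rm sp}(R)=\min\max\{J,\;I-R\},\qquad E^*_{\rm r}(R)=\min\max\Big\{J,\;\frac{J+I-R}2\Big\}.$$
The first two are the sphere-packing and random-coding exponents. The third is the least $E$ for which $E_{\rm sp}(R+E)\le E$.

Let $E_{\rm cr}$ be the largest number such that $E_{\rm r}(R)<E_{\rm cr}$ implies $E_{\rm r}(R)=E_{\rm sp}(R)$. This is the exponent at the critical rate. Lemma 8 in the Appendix gives an explicit positive lower bound on it.

For $\sigma>0$, the *spoofing exponent* is
$$E_{\rm sym}=\min_{\Lambda\le D\le P,\;0\le\tau<1}\left[\frac12\log\frac{P}{D(1-\tau^2)}+\frac{(1-\tau)(\sqrt D-\sqrt\Lambda)^2}{4\sigma^2}\right].\tag{1}$$
Let $\bar E_{\rm sym}$ be the same minimum restricted to $\tau=0$. For $\sigma=0$, both are defined to be $\frac12\log(P/\Lambda)$.

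Two thresholds correspond to cancelling the codeword and to pushing it towards a midpoint:
$$R_{\rm can}=\inf_{\eta:\ \eta^2P<\Lambda}\ \tfrac12\log\Big(1+\frac{(1-\eta)^2P}{N_1-\eta^2P}\Big),\qquad R_{\rm mid}=\inf_{\eta:\ P_\eta<\Lambda}\ \tfrac12\log\Big(1+\frac{\eta^2P}{N_1-P_\eta}\Big).$$
Here $0<\eta\le\frac12$ and $P_\eta=(\eta^2+(1-\eta)^2)P$. Taking $\eta$ small shows that $R_{\rm can}<C$. The threshold $R_{\rm mid}$ is finite when $P<2\Lambda$.

**Theorem 1.** *Let $0<R<C$, and consider the formulas*
$$E_{\rm avg}(R)=\min\{R,\;E_{\rm sym},\;E_{\rm sp}(R)\},\tag{2}$$
$$E_{\max}(R)=\min\{E_{\rm sym},\;E^*_{\rm sp}(R)\}.\tag{3}$$

*(i) For all $P>\Lambda$ and $\sigma\ge0$, both hold whenever $R>R_{\rm can}$ and $E_{\rm r}(R)<\min\{R,E_{\rm cr}\}$. These rates form a nonempty interval $(R_0,C)$.*

*(ii) Suppose that*
$$P<2\Lambda\quad\text{and}\quad E_{\rm sym}\le\min\{E_{\rm cr},\,E_{\rm sp}(R_{\rm mid})\}.\tag{4}$$
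*This is so if $P\le1.05\Lambda$, and also if $P<2\Lambda$ and $P\le\sigma^2$. Then (2) holds for every $R$, and (3) holds for every $R>E_{\rm sym}$. For $R\le E_{\rm sym}$, the left side of (3) minus the right side lies in $[0,E_{\rm sym}^2]$.*

**Remark 1.** Passing from $E_{\rm sp}$ to $E^*_{\rm sp}$ moves the point $(R,E)$ to $(R-E,E)$. The loss is strict when $0<E_{\rm sp}(R)<\infty$: moving an optimal profile slightly towards $(1,0)$ lowers $J$ and keeps $I-R<J$. Hence $E_{\max}(R)<E_{\rm avg}(R)$ at all rates close enough to $C$.

**Corollary 1.** *Let $\sigma=0$ and $x=P/\Lambda>1$. Then*
$$E_{\max}(R)=\frac12\log\min\left\{x,\ \frac{4x}{4x-(1+x-e^{2R})^2}\right\}$$
*for $R_*<R<C$, where $R_*=\frac12\log\frac{1+x+2\sqrt{1-x+x^2}}{3}$. If $x\le1.12$, the formula holds for all $0<R<C$.*

Both statements follow from these bounds.

**Theorem 2.** *For $0<R<C$,*
$$E_{\rm avg}(R)\ge\min\{R,E_{\rm sym},E_{\rm r}(R)\},\qquad E_{\max}(R)\ge\min\{E_{\rm sym},E^*_{\rm r}(R)\}.\tag{5}$$
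*In the other direction:*

*(a) Both functions are at most $E_{\rm sp}(R')$ for every $0<R'<R$.*

*(b) If $R>E_{\rm sym}$, both are at most $E_{\rm sym}$.*

*(c) If $R>R_{\rm can}$, then $E_{\max}(R)\le E^*_{\rm sp}(R)$.*

*(d) If $P<2\Lambda$, then $E_{\max}(R)\le\max\{E^*_{\rm sp}(R),\,R_{\rm mid}-R\}$.*

*(e) If $P<2\Lambda$, then $E_{\rm avg}(R)\le R$ and $E_{\max}(R)\le\bar E_{\rm sym}$.*

## IV. Proof of Main Results

We prove Theorem 2 and then match its bounds. The standard Facts 1–5 are stated in the Appendix.

### A. Achievability proof of Theorem 2

Assume first that $\sigma>0$.

**Lemma 1.** *Let $X$ be uniform on the sphere of radius $\sqrt P$, and let $Y=X+s+V$. Let $\theta$ be the smaller of $\pi/2$ and the angle between $X$ and $Y$. Uniformly over $\|s\|^2\le\Lambda$ and $\|x'\|^2=P$,*
$$\mathbb E\min\{1,\,e^{nR'}\sin^{n-1}\theta\}\le a_n:=e^{-nE_{\rm r}(R')+o(n)},\tag{6}$$
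$$\mathbb P[\langle x',Y\rangle\ge\langle X,Y\rangle]\le b_n:=e^{-nE_{\rm sym}+o(n)}.\tag{7}$$

The proof is in the Appendix. Say that a transmitted codeword *fails* if some other codeword is at least as close to the output.

**Lemma 2 (Codebook Existence).** *Let $LK\le e^{nR'}$. There is an $L\times K$ array of codewords of power $P$ such that, for every row and every admissible $s$, the failure probability averaged over the row is $O(a_n+n^4b_n+n^4/K)$.*

*Proof.* Draw $X_1,\dots,X_{LK}$ independently and uniformly from the sphere, and fix $s$. For an independent pair $(X,Y)$ as in Lemma 1, put
$$\mathcal G=\{e^{nR'}\sin^{n-1}\theta<1\},\qquad h(x')=\mathbb P[\mathcal G,\ \langle x',Y\rangle\ge\langle X,Y\rangle]\le b_n.$$
Fact 1 and (6) give $\mathbb P[\mathcal G^c]+\sum_j\mathbb E\,h(X_j)\le a_n$. Apply Fact 2 to the variables $h(X_j)/b_n$. Except with probability $e^{-n^4}$,
$$\mathbb P[\mathcal G^c]+\sum_jh(X_j)\le2a_n+n^4b_n.\tag{8}$$

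Let $f_k$ be the probability, over $V$, that $X_k$ fails because of some $X_j$ with $j<k$. Its conditional mean given $X_1,\dots,X_{k-1}$ is at most the left side of (8). Apply Fact 2 to the $f_k$ in one row. Outside a further event of probability $e^{-n^4}$, their sum is at most
$$2K(2a_n+n^4b_n)+n^4.$$
Reversing the order of the codewords handles $j>k$.

Take a union bound over the rows and over an $e^{-n^2}$-net of jamming vectors, which has size $e^{O(n^3)}$. Moving $s$ to the net changes the law of $s+V$ by at most $\sqrt n\,e^{-n^2}/\sigma=o(1/K)$ in total variation. ∎

For average error, use a single row of $M$ codewords, one per message, and decode to the nearest codeword. This gives the first bound in (5).

For maximum error, let $E=E^*_{\rm r}(R)$ and give each message a row of $K=\lceil e^{nE}\rceil$ codewords. Alice picks uniformly from her row, and Bob outputs the row of the nearest codeword. Every profile has $J\ge E$ or $J+I-(R+E)\ge E$, so $E_{\rm r}(R+E)\ge E$. Since $E_{\rm r}$ is 1-Lipschitz, rounding does not matter, and the second bound follows.

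Now let $\sigma=0$. The outputs at which a codeword $x$ fails form a union of closed half-spaces. If $x+s$ lies in this union, so does $x+s+\mathcal N(v)$ with probability at least $\frac12$. A code built for noise variance $v>0$ therefore satisfies, without noise, twice the bound of Lemma 2. Let $v\to0$. Bounded objective values force $D\to\Lambda$ in (1) and $\kappa\to1$ in the definition of $E_{\rm r}$. This gives (5) for $\sigma=0$.

### B. Converse proof of Theorem 2

Fix codes of rate $R$ with error at most $e^{-nE}$. Let $W$ be a uniform message and $X\sim\mu_W$. The error bound also applies to random jamming. Under the maximum error criterion, the law of the jamming vector may depend on $W$. Harry sends $0$ whenever his sample has too much power.

We may assume that $\|X\|^2=P$ exactly, by appending a coordinate which Bob ignores. This changes Harry's power by a factor $n/(n+1)$. The change is harmless because every attack below leaves a fixed margin in his constraint.

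**1) Babbling.** Let $Z_\gamma=X+\mathcal N(1/\gamma)$ and $C(\gamma)=\frac12\log(1+\gamma P)$. Call the codes *decodable at $\gamma$* if some decoder recovers $W$ from $Z_\gamma$ with error tending to zero.

**Lemma 3.** *If a profile has $J<E$, the codes are decodable at every $\gamma$ with $C(\gamma)>I$.*

*Proof.* Decreasing $\rho$ if necessary, assume $\rho<r_\kappa$. In the definitions of $N_\kappa$ and $\psi_\kappa$, replace $\Lambda$ by a slightly smaller $\Lambda'$. Both changes can be made while keeping $J<E$ and $I<C(\gamma)$.

Harry draws $S=\mathcal N(\Lambda')$. Let $p$ be the density of $(S,T)$, where $T=S+V$. Let $p_\kappa$ be its density when instead $T=\kappa S+\mathcal N(\kappa\sigma^2)$. Define a law $\mathbb Q$ by taking
$$T=-(\rho/r_\kappa)X+\mathcal N\big(N_\kappa(1-\rho^2)\big),$$
with conditional density $q(T|X)$, and then drawing $S$ from $p_\kappa(\cdot|T)$. Relative to the true law $\mathbb P$,
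$$\log\frac{d\mathbb Q}{d\mathbb P}=\log\frac{q(T|X)}{p_\kappa(T)}+\log\frac{p_\kappa(S,T)}{p(S,T)}.$$
If $\sigma=0$, then $S=T$ and the second term is absent.

Under $\mathbb Q$ we have $\|T\|^2\to N_\kappa$ in probability. Hence $\|S\|^2$ and $\langle S,T\rangle$ have the same limits as under $p_\kappa$. In particular, $S$ is admissible with probability tending to one. The two terms above, divided by $n$, tend to $-\frac12\log(1-\rho^2)$ and $\psi_\kappa$. Thus, for every $\delta>0$,
$$e^{-nE}\ge e^{-n(J+\delta)}\big(\mathbb Q[\phi(X+T)\ne W]-o(1)\big),$$
so the error under $\mathbb Q$ vanishes. Under $\mathbb Q$, the channel $X\mapsto X+T$ is a scaled AWGN channel of capacity $I$. It can be simulated from $Z_\gamma$. ∎

The information density
$$\imath_\gamma=\log\frac{p(Z_\gamma|X)}{p(Z_\gamma|W)}$$
measures how much of the channel is occupied by Alice's private randomness.

**Lemma 4.** *If $C(\gamma)<R$, every decoder based on $Z_\gamma$ has error tending to one. If the codes are decodable at $\gamma$, then for all $0<\gamma'\le\gamma$ and $\delta>0$,*
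$$\mathbb P[\imath_{\gamma'}>n(C(\gamma)-R+\delta)]\to0.$$

*Proof.* Let $f$ be the density of $\mathcal N(P+1/\gamma)$, and put $\jmath=\log\big(p(Z_\gamma|W)/f(Z_\gamma)\big)$. The law of large numbers gives $(\imath_\gamma+\jmath)/n\to C(\gamma)$ in probability. Also $\mathbb P[\imath_\gamma<-n\delta]\le e^{-n\delta}$. Since decoding sets are disjoint,
$$\mathbb P[\text{correct decoding},\ \jmath\le n(R-\delta)]\le e^{n(R-\delta)}/M\le e^{-n\delta}.$$
These facts give the first claim, and the second for $\gamma'=\gamma$.

For $\gamma'<\gamma$, obtain $Z_{\gamma'}$ by adding independent noise to $Z_\gamma$. Given $W=i$,
$$\mathbb E\,e^{\imath_{\gamma'}-\imath_\gamma}=\iiint p(z|i)\,p(z'|z)\,\frac{p(z'|x)}{p(z'|i)}\,d\mu_i(x)\,dz'\,dz=1.$$
Markov's inequality completes the proof. ∎

If $E>E_{\rm sp}(R')$ for some $R'<R$, Lemma 3 gives decodability at some $\gamma$ with $C(\gamma)<R$. This contradicts Lemma 4 and proves (a).

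**2) Using the message.** The same information density bounds Harry's cost of acting as though he had seen the codeword.

**Lemma 5.** *Suppose that the maximum error is at most $e^{-nE}$ and the codes are decodable at $\gamma$. Then $E\le C(\gamma)-R$ in each of these cases:*

*(A) $R>R_{\rm can}$;*

*(B) $P<2\Lambda$ and $C(\gamma)>R_{\rm mid}$.*

*Proof.* Knowing $W$, Harry draws his own sample $X''\sim\mu_W$. He also draws an independent copy $(W',X')$ of $(W,X)$, and $B=\mathcal N(b)$ with $b>0$. He forms
$$S=\beta X'-\eta X''+B.$$
The parameters are chosen below. Put $Z=X''-(B+V)/\eta$, so that $S+V=\beta X'-\eta Z$. The vector $Z$ is an AWGN observation of $X''$ with parameter $\gamma'=\eta^2/(b+\sigma^2)$.

Under the true law $\mathbb P$, Alice's codeword is independent of all these variables given $W$. Define $\mathbb Q$ by drawing it instead from the posterior $\mu_W(\cdot|Z)$, conditionally independently of everything else. Then
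$$\frac{d\mathbb Q}{d\mathbb P}=\frac{p(Z|X)}{p(Z|W)}.$$
Under $\mathbb Q$, the triple $(W,X,Z)$ has the law of $(W,X,Z_{\gamma'})$ and is independent of $(W',X')$. Hence, under $\mathbb Q$,
$$Y=X+S+V=(1-\eta)X+\beta X'+\mathcal N(b+\sigma^2).\tag{9}$$
If $\gamma'\le\gamma$, Lemma 4 gives, for every $\delta>0$,
$$e^{-nE}\ge e^{-n(C(\gamma)-R+\delta)}\big(\mathbb Q[\phi(Y)\ne W,\ S\text{ admissible}]-o(1)\big).$$
It therefore suffices to arrange that $\gamma'\le\gamma$ and that this $\mathbb Q$-probability stays away from zero.

*Case (A).* Take $\beta=0$. Choose $\eta\le\frac12$ and $b<\Lambda-\eta^2P$ so that $\gamma''=(1-\eta)^2/(b+\sigma^2)$ satisfies $C(\gamma'')<R$. Decodability implies $R\le C(\gamma)$, so $\gamma'\le\gamma''<\gamma$. With probability tending to one, $S$ is admissible. By (9) and Lemma 4, Bob's error under $\mathbb Q$ also tends to one.

*Case (B).* Take $\beta=1-\eta$. Choose $\eta$ and $b<\Lambda-P_\eta$ so that $\gamma'<\gamma$, and fix $0<\zeta<\Lambda-P_\eta-b$. On the event $\langle X'',X'\rangle\ge-\zeta$, the vector $S$ is admissible, up to an event of probability $o(1)$.

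Under $\mathbb Q$, the vectors $X,X'$ are i.i.d., so $\mathbb E\langle X,X'\rangle\ge0$. Hence $\langle X,X'\rangle\ge-\zeta$ with probability at least $\zeta/(P+\zeta)$. The output (9) is symmetric in $(W,X)$ and $(W',X')$. The event $\mathcal E=\{\phi(Y)\ne W,\ \langle X,X'\rangle\ge-\zeta\}$ therefore satisfies
$$\mathbb Q[\mathcal E]\ge\frac12\Big(\frac{\zeta}{P+\zeta}-\frac1M\Big).$$
Given $(W,Z,X')$, the vectors $X,X''$ are i.i.d., and $\mathcal E$ depends only on $X$. Consequently
$$\mathbb Q[\mathcal E,\ \langle X'',X'\rangle\ge-\zeta]\ge\mathbb E\big[\mathbb Q[\mathcal E|W,Z,X']^2\big]\ge\mathbb Q[\mathcal E]^2,$$
which stays away from zero. ∎

Suppose $E>E^*_{\rm sp}(R)$. Then some profile has $J<E$ and $I<R+E$. Choose $\gamma$ with $I<C(\gamma)<R+E$. If also $E>R_{\rm mid}-R$, choose it with $C(\gamma)>R_{\rm mid}$. The codes are decodable at $\gamma$ by Lemma 3. In either case of Lemma 5 we obtain $E\le C(\gamma)-R<E$, a contradiction. This proves (c) and (d).

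**3) Spoofing.** Fix $\Lambda'<\Lambda$. If $\sigma>0$, let $(D,\tau)$ attain (1). If $\sigma=0$, let $D=\Lambda'$. Put $\alpha=\sqrt{\Lambda'/D}$.

By averaging and Fact 1, there is a unit vector $w$ for which the event $\langle X,w\rangle\ge\sqrt{P-D}$ has probability
$$p\ge(D/P)^{n/2}e^{-o(n)}.$$
On this event, $U=X-\sqrt{P-D}\,w$ satisfies $\|U\|^2\le D$. Harry draws $(W',U')$ from the law of $(W,U)$ conditioned on the event, and sends $\alpha U'$.

Condition on the event for Alice as well. The two pairs are then i.i.d., and $\mathbb P[W=W']\le1/(Mp)$. Exchanging them moves the noiseless output by $(1-\alpha)(U'-U)$. By Fact 3, the average error is at least
$$e^{-o(n)}\,(p\,k_n-1/M),\qquad k_n=\mathbb E\exp\Big(-\frac{n(1-\alpha)^2\|U-U'\|^2}{8\sigma^2}\Big).$$
For $\sigma=0$ we have $\alpha=1$, and the bound holds with $k_n=1$.

For $\sigma>0$, add a coordinate to place $U$ and $U'$ on the sphere of radius $\sqrt D$. This cannot decrease their distance. By Fact 4, replacing their law by the uniform one cannot increase $k_n$. Restricting to correlation at least $\tau$ and using Fact 1 gives
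$$k_n\ge(1-\tau^2)^{n/2}\exp\Big(-\frac{n(1-\tau)(\sqrt D-\sqrt{\Lambda'})^2}{4\sigma^2}-o(n)\Big).$$
As $\Lambda'\uparrow\Lambda$, the exponent of our lower bound on $p\,k_n$ tends to $E_{\rm sym}$. If $R>E_{\rm sym}$, the term $1/M$ is negligible. This proves (b).

**4) Spoofing at low rates.** Let $P<2\Lambda$. In a deterministic code, two codewords have inner product at least $-P/(M-1)$. Harry can move either one to their midpoint with power at most $P/2+o(1)$. One of these two attacks gives average error at least $1/(2M)$. Hence $E_{\rm avg}(R)\le R$.

For stochastic encoders of low rate, the previous cap may be dominated by a single message. The next lemma, proved in the Appendix, replaces it. At the price of guessing a cap, Harry can reduce any law to one that lies between two extremes: a cap around a common direction $g$, and a point mass.

**Lemma 6 (Localization).** *Fix $q,\delta\in(0,1)$. There is $c>0$ such that the following holds for all large $n$ and every probability measure $\mu$ on the unit sphere. For a set of unit vectors $g$ of measure at least $\frac12$, there is a set $\mathcal A$ with $\mu(\mathcal A)\ge c\,q^{n/2}$ for which $\mu(\cdot|\mathcal A)$ has covariance of operator norm at most $\delta$ and mean $a$ satisfying*
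$$\Phi_g(a):=(1-q)\|a\|^2+q\langle a,g\rangle^2\ge1-q-\delta.\tag{10}$$

**Lemma 7.** *If $P<2\Lambda$, then $E_{\max}(R)\le\bar E_{\rm sym}$ for every $R>0$.*

*Proof.* Fix $P/2<\Lambda'<\Lambda$ and $\Lambda'\le D<P$. Put $q=D/P$ and $\alpha=\sqrt{\Lambda'/D}$. Apply Lemma 6 to the law of $X/\sqrt P$ for each message. Some $g$ works for at least half the messages.

Classify these messages by $\|a\|^2$ and $\langle a,g\rangle$, to precision $\delta$. The size of the largest class tends to infinity. It therefore contains two messages $i\ne j$ whose means $a,a'$ have components orthogonal to $g$ with inner product at least $-\delta$. Put $u=1-\|a\|^2$ and $\Delta=\|a\|^2-\langle a,g\rangle^2$. By this choice and (10),
$$\|a-a'\|^2\le2\Delta+O(\delta),\qquad u/q+\Delta\le1+O(\delta).$$

Let $\sqrt P(a+U)$ and $\sqrt P(a'+U')$ be independent samples from the two conditioned laws. Against $i$ and $j$ respectively, Harry uses
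$$S=\sqrt P\Big(\alpha U'+\frac{a'-a}2\Big),\qquad S'=\sqrt P\Big(\alpha U+\frac{a-a'}2\Big).$$
We have $\|U\|^2=u-2\langle U,a\rangle$, and similarly for $U'$. The inner product $\langle U,U'\rangle$ has second moment at most $\delta$, as do the inner products of $U,U'$ with $a,a'$. So with probability at least $\frac12$ they are all $O(\sqrt\delta)$. On that event,
$$\|S\|^2,\ \|S'\|^2\le\Lambda'\,\frac uq+\frac P2\,\Delta+O(\sqrt\delta)\le\Lambda'+O(\sqrt\delta),$$
so both vectors are admissible for small $\delta$.

The two noiseless outputs differ by $\sqrt P(1-\alpha)(U-U')$. On the same event, this vector has squared norm at most $(1-\alpha)^2(2D+O(\sqrt\delta))$. For either message, Alice's codeword falls in the conditioning set with probability at least $c\,q^{n/2}$. For $\sigma>0$, Fact 3 now gives
$$E\le\frac12\log\frac PD+\frac{(\sqrt D-\sqrt{\Lambda'})^2}{4\sigma^2}+O(\sqrt\delta).$$
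For $\sigma=0$, take $D=\Lambda'$. The outputs then coincide, and $E\le\frac12\log(P/\Lambda')$. Let $\delta\downarrow0$ and $\Lambda'\uparrow\Lambda$, and optimize over $D$. ∎

This proves (e) and completes the proof of Theorem 2.

### C. Proof of Theorem 1 and Corollary 1

The definitions give $E^*_{\rm r}\le E_{\rm r}\le E_{\rm sp}$ and $E^*_{\rm r}\le E^*_{\rm sp}$. We use two further observations.

1. If $E_{\rm r}(R)<E_{\rm cr}$, then $E_{\rm sp}=E_{\rm r}$ near $R$. By (a) and continuity, $E_{\rm avg}(R)\le E_{\rm sp}(R)=E_{\rm r}(R)$.
2. If $E:=E^*_{\rm r}(R)<E_{\rm cr}$, then $E^*_{\rm sp}(R)=E$. Indeed, an optimal profile shows that $E_{\rm r}(R+E)\le E$. Hence $E_{\rm sp}(R+E)\le E$.

*Part (i).* Both observations apply, so the lower bounds (5) equal the right sides of (2) and (3). Observation 1 and (c) give the matching upper bounds unless $E_{\rm sym}$ is the smallest term. In that case $E_{\rm sym}\le E_{\rm r}(R)<R$, and (b) applies. The rates form a nonempty interval because $E_{\rm r}$ decreases continuously to $E_{\rm r}(C)=0$, while $E_{\rm cr}>0$ and $R_{\rm can}<C$.

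*Part (ii).* Lemma 8 verifies the two sufficient conditions for (4). Since $E_{\rm sym}\le E_{\rm cr}$, the lower bounds (5) again equal the right sides of (2) and (3). Formula (2) follows from (e), (b) and Observation 1.

If $E^*_{\rm sp}(R)<E_{\rm sym}$, an optimal profile has $J<E_{\rm sp}(R_{\rm mid})$, and so $I>R_{\rm mid}$. Then $E^*_{\rm sp}(R)>R_{\rm mid}-R$, and (d) gives (3). Otherwise (b) gives (3) for $R>E_{\rm sym}$.

For the remaining rates, by (e) it suffices to show that $\bar E_{\rm sym}\le E_{\rm sym}+E_{\rm sym}^2$. This is trivial for $\sigma=0$. For $\sigma>0$, let $(D,\tau)$ attain (1) and put $\lambda=(\sqrt D-\sqrt\Lambda)^2/(4\sigma^2)$. Then
$$E_{\rm sym}-\tfrac12\log(P/D)\ge\tfrac12\tau^2+(1-\tau)\lambda\ge\lambda-\tfrac12\lambda^2.$$
If $\lambda>\frac12$, the middle expression is at least $\frac38$. This is impossible, since $E_{\rm sym}<\frac12\log2$. Hence $\lambda\le\frac12$, so $\lambda\le\frac43E_{\rm sym}$ and $\bar E_{\rm sym}-E_{\rm sym}\le\lambda^2/2\le E_{\rm sym}^2$. ∎

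*Proof of Corollary 1.* For any profile with $\rho<r=r_\kappa$, differentiation shows that
$$\frac{\partial(J+I)}{\partial\rho}\ \text{ has the sign of }\ 2(1+r^2)\rho-3r\rho^2-r.\tag{11}$$
Here $r=\sqrt x>1$ and $I-J=\frac12\log(1+x-2\rho r)$. Let $\rho_c$ be the smaller root of the quadratic in (11), so that $J+I$ decreases on $[0,\rho_c]$. Put $\rho_R=(1+x-e^{2R})/(2r)$. At $\rho_R$ we have $I-R=J$, and $\rho_R\le\rho_c$ exactly when $R\ge R_*$. Considering $\rho\ge\rho_R$ and $\rho\le\rho_R$ separately gives
$$E^*_{\rm r}(R)=E^*_{\rm sp}(R)=-\tfrac12\log(1-\rho_R^2)\qquad(R_*\le R<C).$$

Since $\sqrt{1-x+x^2}>x-\frac12$, we have $e^{2R_*}>x=e^{2E_{\rm sym}}$. If $x\ge2$, the choice $\eta=1/x$ gives $e^{2R_{\rm can}}\le x$. If $1<x\le2$, the choice $\eta=\frac12$ gives
$$e^{2R_{\rm can}}\le\frac4{4-x}\le\frac{2(1+x)}3\le e^{2R_*}.$$
So (5), (b) and (c) prove the formula for $R>R_*$.

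If $x\le1.12$, then $\rho_c>0.33$, and so $\rho_c^2>1-1/x$. For $R\le R_*$ this gives $E^*_{\rm r}(R)\ge E^*_{\rm r}(R_*)>E_{\rm sym}$. By (5) and (e), $E_{\max}(R)=\frac12\log x$. This agrees with the formula, because $\rho_c\le\rho_R<1$. ∎

## Appendix

**Fact 1** ([15]). *If $U$ is uniform on the unit sphere, $\|w\|=1$ and $0\le t<1$, then $\mathbb P[\langle U,w\rangle\ge t]\le(1-t^2)^{(n-1)/2}$. For fixed $t$, this probability is $(1-t^2)^{n/2}e^{o(n)}$.*

**Fact 2** (compare [2, Lemma A1]). *Let $f_k\in[0,1]$ be a finite adapted sequence, with conditional means $m_k$ given the past. Then $\mathbb P[\sum f_k>2\sum m_k+t]\le e^{-t}$.*

Indeed, $e^f\le1+2f$ on $[0,1]$, so $\exp\sum(f_k-2m_k)$ is a supermartingale.

**Fact 3.** *For $i\ne j$, $\sigma>0$ and any decoder, uniformly over bounded $\|y-y'\|$,*
$$\mathbb P[\phi(y+V)\ne i]+\mathbb P[\phi(y'+V)\ne j]\ge\exp\Big(-\frac{n\|y-y'\|^2}{8\sigma^2}-o(n)\Big).$$
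*If $y=y'$, the sum is at least one, also for $\sigma=0$.*

This is the error of the optimal test between two Gaussian means.

**Fact 4.** *For $t\ge0$ and i.i.d. $U,U'$ on a sphere, $\mathbb E\,e^{-t\|U-U'\|^2}$ is minimized by the uniform law.*

The kernel is positive definite, so the expectation is a convex, rotation-invariant function of the law. Averaging over rotations proves the claim.

**Fact 5** (Lévy's isoperimetric inequality; see [16]). *Suppose that a closed subset of the sphere has at least the measure of a cap of angular radius $\theta\le\pi/2$. Then at least half the sphere lies within angle $\pi/2-\theta$ of it.*

*Proof of Lemma 1.* Let $T=s+V$. Let $\hat\kappa$ be the least $\kappa\ge1$ with $\|T\|^2\le N_\kappa$. Let $\hat\rho$ be the positive part of the cosine of the angle between $X$ and $-T$. Resolving $Y$ along $X$ gives
$$\cot\theta\ge\frac{(r_{\hat\kappa}-\hat\rho)_+}{\sqrt{1-\hat\rho^2}},\qquad\text{that is,}\qquad\sin\theta\le e^{-I(\hat\kappa,\hat\rho)}.$$
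For $t=(1-1/\kappa)/(2\sigma^2)$ we have $\mathbb E\,e^{nt\|T\|^2}=\kappa^{n/2}e^{nt\kappa\|s\|^2}$. Chernoff's bound gives $\mathbb P[\|T\|^2\ge N_\kappa]\le e^{-n\psi_\kappa}$. Since $X$ is independent of $T$, Fact 1 yields
$$\mathbb P[\hat\kappa\ge\kappa,\ \hat\rho\ge\rho]\le e^{-(n-1)J(\kappa,\rho)}.$$
Profiles outside a large compact rectangle therefore contribute negligibly to (6). Divide the rectangle into finitely many small cells and use uniform continuity of $I$. This gives (6), with exponent $\min\{J+(I-R')_+\}=E_{\rm r}(R')$.

For (7), let $z$ be the projection of $X$ on a two-dimensional subspace containing $x'$ and $s$. Its density is
$$\frac{n-2}{2\pi P}\big(1-\|z\|^2/P\big)^{(n-4)/2}.$$
Let $v$ be the unit vector along $x'-z$. Since $\|z\|<\|x'\|$ almost surely, we can write
$$x'=w+\sqrt D\,v,\qquad z=w+\tau\sqrt D\,v,\qquad w\perp v,\quad 0<D\le P,\quad|\tau|<1.$$
Then
$$1-\frac{\|z\|^2}P=\frac{D(1-\tau^2)}P,\qquad\|x'-X\|^2=2D(1-\tau),\qquad\langle x'-X,s\rangle\le(1-\tau)\sqrt{D\Lambda}.$$
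The event in (7) requires the component of $V$ along $x'-X$ to be at least
$$\frac{\|x'-X\|}2-\frac{\langle x'-X,s\rangle}{\|x'-X\|}\ge(\sqrt D-\sqrt\Lambda)\sqrt{\frac{1-\tau}2}.$$
Given $X$, this has probability at most $\exp\big(-n(1-\tau)(\sqrt D-\sqrt\Lambda)_+^2/(4\sigma^2)\big)$. Combined with the density of $z$, this is the exponent in (1). Values $D<\Lambda$ or $\tau<0$ do not lower its minimum. Integrating over $z$ bounds the probability by $n\,e^{-(n-4)E_{\rm sym}}$. ∎

*Proof of Lemma 6.* Constants $c_1,c_2,\dots$ are positive and depend only on $q$ and $\delta$. Take $n$ large enough that $p=q^{n/2}\le\frac12$. For a unit vector $w$, let $t(w)$ be the largest $t$ with $\mu\{x:\langle x,w\rangle\ge t\}\ge p$. The function $t$ is 1-Lipschitz, and
$$\mu\{x:\langle x,w\rangle>t(w)\}\le p.\tag{12}$$

*Step 1: for at least half of all $g$, there is a unit vector $w$ with*
$$t(w)^2\ge1-q\langle w,g\rangle^2-\delta.\tag{13}$$
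This is immediate if $t(w)^2\ge1-\delta$ for some $w$. So assume that $t^2<1-\delta$ everywhere.

Draw $X\sim\mu$ and a uniform unit vector $U\perp X$. Put $w_\theta=X\cos\theta+U\sin\theta$. The function $\cos\theta-t(w_\theta)$ is 2-Lipschitz in $\theta$. It is at least $\delta/2$ at $0$ and negative at $\pi$. Hence it lies in $(0,1/n]$ on a set of angles of length at least $1/(2n)$.

For $w$ uniform and independent of $X$, their angle $\theta$ has density at least $\sin^{n-2}\theta/\pi$. Therefore
$$\frac1{2n}\le\pi\,\mathbb E\left[\frac{\mathbf 1\{0<\langle X,w\rangle-t(w)\le1/n\}}{\sin^{n-2}\theta}\right].$$
On the event in the numerator, $\sin^2\theta\ge(1-t(w)^2)(1-\frac2{\delta n})$. Integrate over $X$ using (12). With $y(w)=(1-t(w)^2)/q$, we obtain
$$\mathbb E\,y(w)^{-n/2}\ge c_1/n.$$
Since $\delta\le y\le1/q$, the integrand takes values in $O(n)$ dyadic ranges. So there is $y_0\ge\delta$ with
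$$\mathbb P[y(w)\le y_0]\ge c_2\,y_0^{n/2}/n^2.$$
In particular, $y_0\le1+o(1)$. By Fact 1, for large $n$ the set $\{y\le y_0\}$ is larger than a cap whose angular radius $\theta_0$ satisfies $\sin^2\theta_0=y_0-\delta/2$. By Fact 5, for at least half of all $g$, this set contains a $w$ with $\langle w,g\rangle^2\ge y_0-\delta/2$. As $t(w)^2\ge1-qy_0$, this proves (13).

*Step 2: the mean.* Take $\mathcal A=\{\langle x,w\rangle\ge t(w)\}$ if $t(w)\ge0$, and $\mathcal A=\{\langle x,w\rangle\le t(w)\}$ otherwise. In both cases $\mu(\mathcal A)\ge p$, and the conditional mean satisfies $|\langle a,w\rangle|\ge|t(w)|$.

The matrix of the form $\Phi_g$ has inverse $(\mathrm{Id}-q\,gg^{\mathsf T})/(1-q)$. Cauchy–Schwarz and (13) give
$$\Phi_g(a)\ge\frac{(1-q)\,t(w)^2}{1-q\langle w,g\rangle^2}\ge1-q-\delta.$$

*Step 3: the covariance.* This is a standard energy increment. Suppose that, under the current conditional law, $\xi=\langle X-a,v\rangle$ has variance greater than $\delta$ for some unit vector $v$. Since $|\xi|\le2$, we have $\mathbb E|\xi|\ge\delta/2$. Let $\tilde a$ be the mean of $X$ given whether $\xi\ge0$. Then
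$$\mathbb E\,\Phi_g(\tilde a)\ge\Phi_g(a)+(1-q)(\mathbb E|\xi|)^2\ge\Phi_g(a)+2c_3,\qquad c_3=(1-q)\delta^2/8.$$
On the unit ball, $0\le\Phi_g\le1$. So one of the two half-spaces has conditional mass at least $c_3/2$ and raises $\Phi_g$ by at least $c_3$. Restrict to it and repeat. The process stops after at most $1/c_3$ steps, having lost only a constant factor of mass. ∎

**Lemma 8.** *Let $h=r_1/(1+r_1^2)$, so that $h^2=PN_1/(P+N_1)^2$. Then $E_{\rm cr}\ge2h^2/17$. Moreover, (4) holds if $P\le1.05\Lambda$, or if $P<2\Lambda$ and $P\le\sigma^2$.*

*Proof.* For a profile, put $y=\sqrt{N_\kappa/N_1}-1$. The triangle inequality gives
$$N_1y^2\le(\kappa-1)^2\Lambda+(\sqrt\kappa-1)^2\sigma^2\le2\sigma^2\psi_\kappa,$$
so $2J\ge\rho^2+y^2$. Since $r_\kappa\ge r_1(1-y)$, Cauchy–Schwarz gives
$$r_\kappa-\rho\ge r_1-\sqrt{2J(1+r_1^2)}.\tag{14}$$

Suppose that $E_{\rm r}(R)<E_{\rm sp}(R)$. A profile attaining $E_{\rm r}(R)$ then has $I>R$, so it locally minimizes $J+I$. By (11),
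$$\rho\ge\frac{r_\kappa}{2(1+r_\kappa^2)}\ge\frac{h(1-y)}2.$$
As $h\le\frac12$, we get $h/2\le\rho+y/4\le\sqrt{17J/8}$. Thus $E_{\rm r}(R)\ge J\ge2h^2/17$, which is the first claim.

For the other claims we use
$$E_{\rm sym}\le\min\Big\{\tfrac12\log\frac P\Lambda,\ \frac{(\sqrt P-\sqrt\Lambda)^2}{4\sigma^2}\Big\}.$$
It suffices to show that $E_{\rm sym}\le2h^2/17$, and that $J<E_{\rm sym}$ implies $I>R_{\rm mid}$.

*Let $P\le1.05\Lambda$.* If $\sigma^2\le P/2$, then $h^2\ge0.24$ and $E_{\rm sym}<0.025$. Otherwise $h^2\ge P/(25\sigma^2)$ and $E_{\rm sym}<0.00015\,P/\sigma^2$. In both cases $E_{\rm sym}<2h^2/17$. If $J<E_{\rm sym}$, then (14) gives $r_\kappa-\rho>r_1/2$, so $e^{2I}-1>r_1^2/4$. The choice $\eta=0.1$ gives $e^{2R_{\rm mid}}-1<0.08\,r_1^2$. Hence $I>R_{\rm mid}$.

*Let $P<2\Lambda$ and $v=\sqrt P/\sigma\le1$.* Put $\alpha=\sqrt{\Lambda/P}\in(1/\sqrt2,1)$, so that $\sigma^2\le N_1\le(1+\alpha^2)\sigma^2$. Then $h^2\ge2v^2/9$, and
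$$E_{\rm sym}\le(1-\alpha)^2v^2/4<0.022\,v^2<2h^2/17.$$
If $J<E_{\rm sym}$, then (14) and $r_1\le1$ give
$$r_\kappa-\rho\ge v\big[(1+\alpha^2)^{-1/2}-(1-\alpha)\big]>v/2,$$
because the bracket increases with $\alpha$ and exceeds $0.52$ at $\alpha=1/\sqrt2$. The choice $\eta=\frac12$ gives $e^{2R_{\rm mid}}-1\le v^2/4$. Hence again $I>R_{\rm mid}$. ∎
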